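# Convexity Suffices for Learning from Coarse Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A coarse observation reveals only a set that contains the underlying sample. Known guarantees for learning a Gaussian mean from convex coarse data depend on how much information the partition preserves, or on a bound on the mean. We show that convexity alone is enough to learn the observed distribution, as a consequence of a general theorem on density estimation.

Our main result is that every $d$-parameter family whose likelihood has closed convex superlevel sets can be learned from $N$ samples with squared Hellinger error $O((d/N)\log(N/d))$. No smoothness, boundedness, identifiability, entropy or VC condition is needed. The rate is optimal, logarithm included, and the theorem extends to misspecified models and to mixtures.

For regression with log-concave noise, arbitrary contexts and arbitrary convex coarsening, we obtain this rate, up to logarithmic factors, by solving only convex programs. We also prove that the phenomenon does not extend to unknown covariances: already in $\mathbb R^4$, no finite number of samples suffices for all convex partitions.

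## 1 Introduction

Measurements are often rounded, censored or reported as a range. The learner then sees the cell of a partition in which a sample fell, and not the sample itself. Interval regression, the Tobit model, probit models and the outputs of a ReLU layer all have this form, with convex cells.

Fotakis, Kalavasis, Kontonis and Tzamos [FKKT21] identified convexity as the property that makes such problems tractable. For a Gaussian with unknown mean, they proved that matching the observed distribution is NP-hard under general partitions, and that the log-likelihood is concave under convex ones. They also proved that $\widetilde O(d/(\alpha^2\epsilon^2))$ samples suffice when a convex partition is *$\alpha$-information preserving*, meaning that coarsening retains an $\alpha$ fraction of the total variation distance between the true Gaussian and any other.

Information preservation is needed to recover the parameter, but there is no evident reason to need it for matching the observed distribution. A remark in [FKKT21, Section 4.1] asserts that this second task is possible without it. However, the sample bounds proved there and in [KMZZZ26] diverge as $\alpha\to0$. In this work we remove the assumption. The reason it can be removed is not specific to Gaussians or to coarse data, and applies to every model whose likelihood is unimodal in the parameter.

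### 1.1 Our Model and Results

We use a model that contains both mean estimation and regression. A *convex partition* of $\mathbb R^m$ is obtained by splitting the space into countably many convex Borel blocks, and then slicing each block $C$ by the translates of a linear subspace $V_C$. The choice $V_C=\mathbb R^m$ leaves the block whole, and $V_C=\{0\}$ splits it into points. This includes rounding, censoring, missing coordinates and the ReLU partition of [FKKT21].

**Definition 1 (Convex Coarse Data with Context).** Let $f$ be a known log-concave density on $\mathbb R^m$ and let $\theta^\star\in\mathbb R^d$. A sample is generated as follows.

1. Draw a context $A\in\mathbb R^{m\times d}$ and a convex partition $\mathcal S$ from an unknown joint distribution $\pi$.
2. Independently draw $\xi\sim f$, and set $z=A\theta^\star+\xi$.
3. Reveal $x=(A,S)$, where $S$ is the cell of $\mathcal S$ containing $z$.

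We write $P_{\theta^\star}$ for the law of $x$.

The coarse Gaussian $\mathcal N_\pi(\mu^\star)$ of [FKKT21] is the case where $A=I$ and $f$ is standard Gaussian.

**Question 1.** *Can $P_{\theta^\star}$ be learned from a number of samples that depends only on the dimension and the accuracy, uniformly over $\pi$ and $\theta^\star$?*

For a Gaussian mean of norm at most $R$, a covering argument gives a bound that grows with $\log R$, whatever the partition. Without convexity, some dependence on $R$ is unavoidable: any finite family of discrete distributions can be imitated by far-apart Gaussians on the line, using cells that are unions of intervals. The next example shows that the usual arguments also fail for convex cells.

Take a very large regular polygon with $4^N$ vertices, centered at $\mu^\star=0$. Cut off each corner independently with probability $1/2$. The cells are the removed corners, the rest of the polygon, and convex pieces of the exterior. With high probability some corner survives in all $N$ samples. A mean deep inside that corner has likelihood $1-o(1)$, yet its observed distribution is at distance about $1/2$ from the truth. Moreover, the $4^N$ corners give pairwise distant distributions. So near-maximizers of the likelihood can be bad, and there is no cover of bounded size.

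We nevertheless answer Question 1 positively.

**Informal Theorem 1 (Convexity Implies Learnability).** *Every model with $d$ parameters and a unimodal likelihood, in particular every convex coarse model, can be learned to total variation distance $\epsilon$ from $O((d/\epsilon^2)\log(1/\epsilon))$ samples.*

**Definition 2 (Unimodal Family).** Let $\Theta\subseteq\mathbb R^d$ be convex and either open or closed. Probability densities $(p_\theta)_{\theta\in\Theta}$ with respect to a measure $\nu$ form a *unimodal family* if, for all $x$ and $t$, the set $\{\theta\in\Theta:p_\theta(x)\ge t\}$ is convex and closed in $\Theta$. We write $\mathcal M_k$ for the set of mixtures of $k$ members of the family.

Every model with a concave, upper semicontinuous log-likelihood is unimodal. So is the location family of any density with closed convex superlevel sets. Below, $H$ denotes the Hellinger distance, which is at least the total variation distance.

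**Theorem 3 (Learning Unimodal Families).** *There is an absolute constant $C$ with the following property. For every unimodal family with $d$ parameters and every $k\ge1$, there is an estimator that, given $N$ samples from an arbitrary distribution $P$, returns $\widehat p\in\mathcal M_k$ with*
$$
\mathbf E\,H^2(P,\widehat p)\le C\left(\inf_{p\in\mathcal M_k}H^2(P,p)+\frac{kd}{N}\log\Big(2+\frac Nd\Big)\right).
$$
*The estimator uses only the likelihood functions of the observed samples. In particular, it does not need to know $\nu$.*

For $k=1$ the rate is exact.

**Proposition 4 (Optimality).** *For every $d\ge1$ and $N\ge Cd$ there is a unimodal family with $d$ parameters on which every estimator has worst-case expected squared Hellinger error $\Omega((d/N)\log(N/d))$.*

For coarse data we obtain the following.

**Corollary 5 (Learning from Convex Coarse Data).** *In the model of Definition 1, $O((d/\epsilon^2)\log(2/\epsilon))$ samples suffice to find $\widehat\theta$ with $H(P_{\widehat\theta},P_{\theta^\star})\le\epsilon$ with probability $99\%$. The same bound holds if the noise has an unknown scale. For mixtures of $k$ such models with a common $\pi$, $O((kd/\epsilon^2)\log(2k/\epsilon))$ samples suffice.*

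Even without coarsening, a Gaussian mean requires $\Omega(d/\epsilon^2)$ samples. If the partition happens to be $\alpha$-information preserving, the same estimator recovers the underlying Gaussian from $O(d\log(2/(\alpha\epsilon))/(\alpha\epsilon)^2)$ samples.

The estimator of Theorem 3 is not computationally efficient. For coarse data it can be replaced by convex optimization.

**Theorem 6 (Estimation by Convex Programming).** *In the model of Definition 1, Algorithm 2 draws $N=O((d/\epsilon^2)\log^3(2dm/\epsilon))$ samples, solves $O(N)$ convex programs in $d$ variables, and with probability $99\%$ returns $\widehat\theta$ with $H(P_{\widehat\theta},P_{\theta^\star})\le\epsilon$.*

As in [FKKT21], we treat convex optimization of likelihoods as a primitive and do not bound its bit complexity.

**Unknown Covariance.** The likelihood of a coarse Gaussian need not be concave in its covariance [KMZZZ26]. We show that the difficulty is also statistical, so no change of parameters can remove it.

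**Theorem 7 (Impossibility under Unknown Covariance).** *For every $N$ there is a finite convex partition $\mathcal S$ of $\mathbb R^4$ with the following property. For every estimator that knows $\mathcal S$ and sees $N$ coarse samples, there is a nondegenerate Gaussian whose observed distribution it estimates with expected total variation error at least $0.49$.*

Like the hardness result of [FKKT21], this concerns the observed distribution. We do not claim that the partition is information preserving.

### 1.2 Related Work

The statistical theory of coarsening goes back to Heitjan and Rubin [HR91]. Following [FKKT21], Kalavasis, Mehrotra and Zhou [KMZ25] used coarsening to study self-selection. The closest work on our model is [KMZZZ26], which characterizes the identifiable convex partitions and gives a polynomial-time algorithm for the Gaussian mean. Its sample bound scales as $\alpha^{-4}$.

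General guarantees for density estimation usually rest on metric entropy [LeC73, Bir83] or on VC dimension [DL01, BBS17, BB18]. The latter approach covers exponential families and their mixtures [Lec23]. We use the bounded test statistic and the min-max criterion of the $\rho$-estimators of [BBS17, BB18]. That criterion alone does not suffice here, since it cannot separate the bad corner from the truth in the polygon example. For univariate unimodal location families, Compton and Valiant [CV25] obtain nearly instance-optimal estimates. We know of no earlier bound for all unimodal likelihoods, or for all log-concave ones.

Sample compression is due to Littlestone and Warmuth [LW86]. Ashtiani et al. [ABH+20] brought it to density estimation and showed that it passes to mixtures. The fact that a convex program is determined by $d$ of its constraints underlies the scenario approach [CC05]. Refitting with the test point included and appealing to exchangeability is also an established idea [HLW94, MG22]. Our contribution is to compress the superlevel sets of the likelihood, and to learn beforehand the levels at which to do so.

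## 2 Notation and Preliminaries

We set $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\in[0,2]$ and identify densities with their laws. Constants hidden by $O(\cdot)$ are absolute. Sample spaces are standard Borel and likelihoods are jointly measurable. Near-optimizers are chosen by universally measurable rules. We make these rules symmetric in the sample by first sorting it in a fixed order.

**Canonical points.** Let $\Psi(\theta)=\|\theta\|^2$ if $\Theta$ is closed, and $\Psi(\theta)=\|\theta\|^2+1/\mathrm{dist}(\theta,\mathbb R^d\setminus\Theta)$ otherwise. This function is strictly convex and has compact sublevel sets in $\Theta$. It therefore has a unique minimizer $c(K)$ on each nonempty convex set $K$ that is closed in $\Theta$. We put $c(\emptyset)=c(\Theta)$.

**Lemma 8.** *Let $K_1,\dots,K_n$ be convex, closed in $\Theta$, and have a common point. Then $c(\bigcap_{i\le n}K_i)=c(\bigcap_{i\in I}K_i)$ for some $I$ with $|I|\le d$, and for every superset of this $I$.*

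*Proof.* Let $\theta^\circ=c(\bigcap_iK_i)$ and $B=\{\theta\in\Theta:\Psi(\theta)<\Psi(\theta^\circ)\}$. The convex sets $B,K_1,\dots,K_n$ have no common point. By Helly's theorem, at most $d+1$ of them already have none, and $B$ must be among these. Thus $\theta^\circ$ minimizes $\Psi$ over the intersection of the others. ∎

**A bounded test.** For $a,b\ge0$ let
$$
\psi(a,b)=\frac{\sqrt a-\sqrt b}{\sqrt a+\sqrt b},\qquad \psi(0,0)=0,\qquad\text{and let}\qquad\varphi(s)=s+\frac{s^2}{32}.
$$
The function $\psi$ is antisymmetric, nondecreasing in $a$, and takes values in $[-1,1]$. On this interval $\varphi$ is increasing and $2$-Lipschitz. Given a sample, we abbreviate $\psi_i(q,p)=\psi(q(x_i),p(x_i))$. The next lemma is a version of the inequalities of [BB18].

**Lemma 9.** *For every law $P$ and all densities $p,q$,*
$$
\mathbf E_{x\sim P}\exp\Big(\tfrac1{96}\varphi\big(\psi(q(x),p(x))\big)\Big)\le\exp\Big(\tfrac1{96}\big(2H^2(P,p)-\tfrac1{32}H^2(P,q)\big)\Big).
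$$

*Proof.* Let $r,a,b$ be the square roots of the densities of $P,q,p$ with respect to a common dominating measure. Put $h=(a+b)/2$, $u=\|r-a\|_2$, $v=\|r-b\|_2$ and $s=\psi(q,p)$. Then $2sh=a-b$ and $\int(a-b)h=0$. Expanding $r^2$ around $h$ gives
$$
\mathbf E\,s=\int s(r-h)^2+\int(a-b)r\le\frac{(u+v)^2}4+\frac{v^2-u^2}2\le\frac54v^2-\frac18u^2 .
$$
Also $\|sr\|_2\le\|sh\|_2+\|r-h\|_2\le u+v$, so $\mathbf E\,s^2\le2(u^2+v^2)$. It follows that $\mathbf E\,\varphi(s)\le\frac{21}{16}v^2-\frac1{16}u^2$ and $\mathbf E\,\varphi(s)^2\le3(u^2+v^2)$. Now use $e^y\le1+y+y^2$ for $|y|\le1$. ∎

A *rule of size $r$* reads the sample at a fixed set of at most $r$ positions and returns a density.

**Lemma 10.** *Fix a density $p^\star$ and $M$ rules of size $r\le n/2$. Let $\mathcal Q$ be the list of their outputs on $x_1,\dots,x_n\sim P$, and let*
$$
Z=\max_{q\in\mathcal Q}\Big[\sum_{i}\varphi(\psi_i(q,p^\star))+\frac n{64}H^2(P,q)\Big].
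$$
*Then $\mathbf E\,Z\le2nH^2(P,p^\star)+2r+96\log M$.*

*Proof.* Fix a rule and condition on the points it reads. These contribute at most $2r$ to the sum. At least $n/2$ independent points remain, and Lemma 9 applies to each. Summing over the rules gives $\mathbf E\,e^{Z/96}\le M\exp\big((2nH^2(P,p^\star)+2r)/96\big)$. Apply Jensen's inequality. ∎

For a set of densities $\mathcal Q$, define the score $U_{\mathcal Q}(p)=\sup_{q\in\mathcal Q}\sum_i\psi_i(q,p)$.

**Lemma 11 (Selection).** *If $\mathcal Q$ is a fixed list of $M$ densities and $\widehat p$ minimizes $U_{\mathcal Q}$ over $\mathcal Q$, then*
$$
\mathbf E\,H^2(P,\widehat p)=O\Big(\min_{q\in\mathcal Q}H^2(P,q)+\frac{\log M}n\Big).
$$

*Proof.* Apply Lemma 10 with $r=0$ and with $p^\star$ the best member of $\mathcal Q$. Since $\varphi(s)\ge s$, we have $\sum_i\psi_i(p^\star,\widehat p)\le U_{\mathcal Q}(\widehat p)\le U_{\mathcal Q}(p^\star)\le Z$. Hence $\frac n{64}H^2(P,\widehat p)\le Z-\sum_i\psi_i(\widehat p,p^\star)\le2Z$. ∎

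## 3 Learning Unimodal Families

In this section we prove Theorem 3. The proof of Proposition 4 is in Appendix A.

### 3.1 Overview of the Proof of Theorem 3

Let $k=1$ and $P=p_{\theta^\star}$. Suppose that we knew the true *levels* $p_{\theta^\star}(x_i)$. The sets $\{\theta:p_\theta(x_i)\ge p_{\theta^\star}(x_i)\}$ are convex and have a common point. Their canonical point fits every sample at least as well as $\theta^\star$. It depends on only $d$ samples, so it generalizes. It may be far from $\theta^\star$, but its distribution is close to $P$.

The levels are unknown and have no bounded range, so we cannot enumerate them. We therefore use the compression argument twice.

The first use is only in the analysis, where levels may be measured relative to the truth. Every parameter is then dominated on the sample by one of few compressed parameters. This gives a one-sided uniform bound, although two-sided uniform convergence fails. The bound shows that a min-max estimator has nearly correct levels on its own sample, even when it does not generalize. Refitting this estimator with a test point included produces a function $g$ that predicts the level of a fresh point.

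The function $g$ need not be a density or be close to one. It only supplies a scale. In the second use of the argument, we enumerate levels relative to $g$, which gives a short list of densities containing a good one.

> **Algorithm 1: Learning a Unimodal Family**
>
> **Input:** three independent batches of $n$ samples.
>
> 1. For any $n$ points, let $\widetilde p[x_1,\dots,x_n]\in\mathcal M_k$ minimize $U_{\mathcal M_k}$ up to an additive $1$. Using the first batch, define $g(x)=\widetilde p[x_1,\dots,x_{n-1},x](x)$.
> 2. On the second batch, form the list $\mathcal Q_g$ of Lemma 12.
> 3. On the third batch, return the member of $\mathcal Q_g$ that minimizes $U_{\mathcal Q_g}$.

We take $n=\lfloor N/3\rfloor$ and assume $n\ge9kd$, since otherwise the theorem follows from $H^2\le2$. Set
$$
K=\lfloor n/(kd)\rfloor,\qquad\gamma=1/K,\qquad D=kd\log(n/d).
$$
Then $\gamma\le1/9$ and $\gamma n\le2kd$. Fix any $p^\star\in\mathcal M_k$ and let $\Delta=H^2(P,p^\star)$.

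### 3.2 Compressing the Likelihood

**Lemma 12 (Domination).** *For every function $g\ge0$ there are $e^{O(D)}$ rules of size $kd$, with outputs $\mathcal Q_g\subseteq\mathcal M_k$, that have the following property. For every sample and every $p\in\mathcal M_k$, some $q\in\mathcal Q_g$ satisfies*
$$
q(x_i)\ge(1-\gamma)\min\{p(x_i),\,g(x_i)/\gamma^2\}-\gamma^2g(x_i)\qquad\text{for all }i\le n.\tag{1}
$$

*Proof.* Let $W=kK$ and $\mathcal T=\{0,\gamma^2,2\gamma^2,\dots,W/\gamma^2\}$. A rule is specified by weights $w'_1,\dots,w'_k$ that are multiples of $1/W$ and sum to one, by sets $I_1,\dots,I_k$ of $d$ positions each, and by levels $t_{ij}\in\mathcal T$ for $i\in I_j$. It returns $q=\sum_jw'_jp_{\theta'_j}$, where
$$
\theta'_j=c\big(\{\theta:p_\theta(x_i)\ge t_{ij}\,g(x_i)\text{ for all }i\in I_j\}\big).
$$
Since $K\le W\le n/d$, the number of rules is at most $(W+1)^k\big(\binom nd|\mathcal T|^d\big)^k=e^{O(D)}$.

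Now let $p=\sum_jw_jp_{\theta_j}$. The numbers $\lceil(1-\gamma)Ww_j\rceil/W$ sum to at most $1-\gamma+k/W=1$. Adding the remainder to the first gives admissible weights with $w'_j\ge(1-\gamma)w_j$.

For every $i\le n$, let $t_{ij}$ be the largest $t\in\mathcal T$ with $t\,g(x_i)\le p_{\theta_j}(x_i)$. For fixed $j$, the $n$ sets $\{\theta:p_\theta(x_i)\ge t_{ij}g(x_i)\}$ all contain $\theta_j$. By Lemma 8, we can choose $I_j$ so that $\theta'_j$ lies in all $n$ of them.

Fix $i$. If $t_{ij}=W/\gamma^2$ for some $j$ with $w'_j>0$, then $q(x_i)\ge g(x_i)/\gamma^2$. Otherwise $p_{\theta'_j}(x_i)\ge p_{\theta_j}(x_i)-\gamma^2g(x_i)$ for all such $j$, and so $q(x_i)\ge(1-\gamma)p(x_i)-\gamma^2g(x_i)$. In both cases (1) holds. ∎

### 3.3 Learning the Levels

**Proposition 13.** *The function $g$ of Algorithm 1 satisfies*
$$
\mathbf E\,\psi(g(x),p^\star(x))^2=O(\Delta+D/n),
$$
*where the expectation is over the first batch and a fresh $x\sim P$.*

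*Proof.* Let $x_1,\dots,x_n\sim P$. We begin with the one-sided uniform bound.

**Claim 1.** *There is a random variable $Z_1$ with $\mathbf E\,Z_1=O(n\Delta+D)$ such that*
$$
\sum_i\psi_i(p,p^\star)+\frac1{32}\sum_i\psi_i(p,p^\star)^2\le Z_1\qquad\text{for all }p\in\mathcal M_k.\tag{2}
$$

*Proof.* Apply Lemma 12 with $p^\star$ in the role of $g$, and let $q$ dominate $p$ as in (1). Suppose that $p^\star(x_i)>0$, and consider $t=p(x_i)/p^\star(x_i)$. The right side of (1) changes $t$ in three steps.

- Capping $t$ at $\gamma^{-2}$ lowers $\psi(t,1)$ by at most $2\gamma$.
- Multiplying by $1-\gamma$ lowers it by at most $\gamma$, because $\psi(t,1)=\tanh(\frac14\log t)$.
- Subtracting $\gamma^2$, stopping at zero, lowers it by at most $2\gamma$, because $\psi(t,1)$ is $2$-Lipschitz in $\sqrt t$.

Thus $\psi_i(p,p^\star)\le\psi_i(q,p^\star)+5\gamma$. If instead $p^\star(x_i)=0$, then $\psi_i(p,p^\star)\le\psi_i(q,p^\star)+1$. Since $\varphi$ is increasing and $2$-Lipschitz, (2) holds with
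$$
Z_1=Z+10\gamma n+2\,|\{i:p^\star(x_i)=0\}|,
$$
where $Z$ is the variable of Lemma 10 for the list $\mathcal Q_{p^\star}$. That lemma and the inequality $P(p^\star=0)\le\Delta$ bound $\mathbf E\,Z_1$. ∎

Let $\widetilde p=\widetilde p[x_1,\dots,x_n]$. By (2), $U_{\mathcal M_k}(p^\star)\le Z_1$. Therefore
$$
-\sum_i\psi_i(\widetilde p,p^\star)=\sum_i\psi_i(p^\star,\widetilde p)\le U_{\mathcal M_k}(\widetilde p)\le Z_1+1 .
$$
Applying (2) to $\widetilde p$ now gives $\sum_i\psi_i(\widetilde p,p^\star)^2\le32(2Z_1+1)$. The choice of $\widetilde p$ is symmetric in the sample, so all $n$ terms have the same expectation. The last term is $\psi(g(x_n),p^\star(x_n))^2$. ∎

### 3.4 The Proof of Theorem 3

Condition on $g$, and let $x_1,\dots,x_n$ now denote the second batch. Let $q^\circ\in\mathcal Q_g$ satisfy (1) for $p=p^\star$. We claim that
$$
\psi_i(q^\circ,p^\star)\ge-\gamma-4\,\psi_i(g,p^\star)^2\qquad\text{for all }i.\tag{3}
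$$
This is immediate if $|\psi_i(g,p^\star)|>1/2$ or if $p^\star(x_i)=0$. Otherwise $p^\star(x_i)/g(x_i)\in[1/9,9]$, and (1) gives
$$
q^\circ(x_i)\ge(1-\gamma-9\gamma^2)\,p^\star(x_i)\ge(1-2\gamma)\,p^\star(x_i).
$$
Since $\psi(1-2\gamma,1)\ge-\gamma$, this proves (3).

Let $Z$ be the variable of Lemma 10 for the list $\mathcal Q_g$. By (3),
$$
\frac n{64}H^2(P,q^\circ)\le Z-\sum_i\psi_i(q^\circ,p^\star)\le Z+\gamma n+4\sum_i\psi_i(g,p^\star)^2 .
$$
Take expectations, using Lemma 10 and Proposition 13. We obtain $\mathbf E\min_{q\in\mathcal Q_g}H^2(P,q)=O(\Delta+D/n)$. The third batch is independent of the list, so Lemma 11 gives the same bound for the output. As $p^\star\in\mathcal M_k$ was arbitrary, the theorem follows. ∎

## 4 Learning from Convex Coarse Data

We first check that Definition 1 gives a unimodal family. We then prove Theorem 6 in Section 4.1 and Theorem 7 in Section 4.2.

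*Proof of Corollary 5.* Take the upper semicontinuous version of $f$. For $x=(A,S)$ put
$$
p_\theta(x)=\int_Sf(z-A\theta)\,dz,
$$
where $dz$ is Lebesgue measure on the affine hull of $S$, or a unit mass if $S$ is a point.

Define $\nu$ by drawing $(A,\mathcal S)$ from $\pi$, summing over the blocks $C$, and integrating over the slices of dimension $\dim V_C$ with Lebesgue measure on $V_C^\perp$. By Fubini's theorem, $p_\theta$ is the density of $P_\theta$ with respect to $\nu$. Only $\nu$ depends on the unknown $\pi$.

Marginals of log-concave functions are log-concave [Pré73], so $p_\theta(x)$ is log-concave in $\theta$. A log-concave density is bounded and decays exponentially, so the reverse Fatou lemma gives upper semicontinuity. Theorem 3 and Markov's inequality prove the claims for one component and for mixtures.

If $z=A\theta+\sigma\xi$, we use the classical parameters $(\beta,\tau)=(\theta/\sigma,1/\sigma)\in\mathbb R^d\times(0,\infty)$ [Pra81]. The likelihood becomes
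$$
\int_S\tau^mf(\tau z-A\beta)\,dz=\tau^{m-\dim S}\int_{\tau S}f(y-A\beta)\,dy .
$$
The set $\{(y,\tau):\tau>0,\ y\in\tau S\}$ is convex, so the same argument applies. ∎

### 4.1 Estimation by Convex Programming

Write $\ell_\theta=\log p_\theta$ and $\ell^\star=\ell_{\theta^\star}$. Here $\Theta=\mathbb R^d$, so $c(K)$ is the point of $K$ of least norm. We measure progress by
$$
\eta(\theta,\Gamma)=\Pr_{x\sim P_{\theta^\star}}\big[\ell_\theta(x)<\ell^\star(x)-\Gamma\big].
$$
We first make $\eta$ small for a polynomially large $\Gamma$, and then halve $\Gamma$ repeatedly. Each round caps the likelihood of every sample. This preserves concavity and limits the influence of the $d$ samples that determine the solution.

Let $n=\lceil C(d/\epsilon^2)\log^2(2dm/\epsilon)\rceil$ for a large constant $C$, and set
$$
b=2\log n\ge10,\qquad\kappa=\log(4^mn^2),\qquad\Gamma_0=2+2n\kappa,\qquad\Gamma_1=2\Gamma_0+b .
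$$
For any fixed $\theta$, Markov's inequality gives
$$
\Pr[\ell_\theta(x)\ge\ell^\star(x)+b]\le n^{-2}.\tag{4}
$$
Let $\widetilde\theta[x_1,\dots,x_n]$ maximize $\sum_i\ell_\theta(x_i)$ up to an additive $1$. The supremum is finite because the marginals of $f$ are bounded.

> **Algorithm 2: Estimation from Convex Coarse Data**
>
> 1. Draw $x_1,\dots,x_{n-1}$ and define $\lambda(x)=\ell_{\widetilde\theta[x_1,\dots,x_{n-1},x]}(x)-\Gamma_0-b$.
> 2. Draw $y_1,\dots,y_n$. Let $J=\{i:\ell_{\widetilde\theta[y_1,\dots,y_n]}(y_i)\ge\lambda(y_i)\}$, and let $\theta_1=c(\{\vartheta:\ell_\vartheta(y_i)\ge\lambda(y_i)\text{ for all }i\in J\})$.
> 3. Set $(\theta,\Gamma)=(\theta_1,\Gamma_1)$. While $\Gamma\ge b$, replace $\theta$ by $\mathrm{Refine}(\theta,\Gamma)$ and then halve $\Gamma$. Return $\theta$.
>
> **Procedure** $\mathrm{Refine}(\theta,\Gamma)$
>
> 1. Draw fresh $x_1,\dots,x_n$ and ignore those with $\ell_\theta(x_i)=-\infty$. Let $r_i(\vartheta)=\ell_\vartheta(x_i)-\ell_\theta(x_i)$.
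> 2. Find $\theta'$ maximizing $\sum_i\min\{r_i(\vartheta),\Gamma\}$ up to an additive $1$, subject to $r_i(\vartheta)\ge-b$ for all $i$. If this is infeasible, return $\theta$.
> 3. Round $\min\{r_i(\theta'),\Gamma\}$ down to $t_i\in-b+\frac1n\mathbb Z$. Return $c(\{\vartheta:r_i(\vartheta)\ge t_i\text{ for all }i\})$.

Every step is a convex program. Evaluating $\lambda$ at the points $y_i$ takes $n$ of them.

#### 4.1.1 The Initial Point

**Lemma 14.** *For $x_1,\dots,x_n\sim P_{\theta^\star}$, each of the following holds with probability at least $1-1/n$.*

(a) *The point $\widetilde\theta=\widetilde\theta[x_1,\dots,x_n]$ satisfies $\ell_{\widetilde\theta}(x_i)\ge\ell^\star(x_i)-\Gamma_0$ for all $i$.*

(b) *For every $\theta$, at most $2d$ indices satisfy $\ell_\theta(x_i)\ge\ell^\star(x_i)+b$.*

*Proof.* (a) Let $f_{\max}=f(z_{\max})$ be the maximum of $f$. By log-concavity,
$$
\mathbf E\sqrt{f_{\max}/f(\xi)}=\int\sqrt{f(z)f_{\max}}\,dz\le\int f\Big(\frac{z+z_{\max}}2\Big)dz=2^m .
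$$
So with probability at least $1-1/n$, all $n$ noise vectors satisfy $\sqrt{f_{\max}/f(\xi)}\le2^mn^2$. Assume this event.

Consider a sample $x=(A,S)$ with hidden point $z_0=A\theta^\star+\xi\in S$. Convexity gives $(S+z_0)/2\subseteq S$. Hence, for every $\theta$,
$$
p_{(\theta+\theta^\star)/2}(x)\ge2^{-m}\int_Sf\Big(\frac{z-A\theta}2+\frac\xi2\Big)dz\ge2^{-m}\int_S\sqrt{f(z-A\theta)f(\xi)}\,dz\ge e^{-\kappa}p_\theta(x).
$$
The last step uses $\sqrt f\ge f/\sqrt{f_{\max}}$.

Now fix $i$ and move from $\widetilde\theta$ to $(\widetilde\theta+\theta^\star)/2$. By concavity, the $i$-th term of the log-likelihood changes by at least $(\ell^\star(x_i)-\ell_{\widetilde\theta}(x_i))/2$. Every other term changes by at least $-\kappa$. The total change is at most $1$, which proves (a).

(b) Suppose that some $\theta$ satisfies $2d+1$ of these inequalities. By Lemma 8, the canonical point of some $d$ of them satisfies the other $d+1$. By (4) and a union bound over the indices, this has probability at most $n^{2d+1}n^{-2(d+1)}=1/n$. ∎

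**Lemma 15.** *We have $\mathbf E\,\eta(\theta_1,\Gamma_1)=O((d\log n)/n)$.*

*Proof.* By Lemma 14 and exchangeability, a fresh point $x$ satisfies
$$
\Pr[\lambda(x)<\ell^\star(x)-\Gamma_1]\le\frac1n,\qquad\Pr[\lambda(x)>\ell^\star(x)-\Gamma_0]\le\frac{2d+1}n .\tag{5}
$$
If (a) holds for the second batch, then every $i\notin J$ has $\lambda(y_i)>\ell^\star(y_i)-\Gamma_0$. Therefore $\mathbf E(n-|J|)\le2d+2$.

Condition on $\lambda$. For $|I|\le d$, let $\theta_I$ be the canonical point of the constraints $\ell_\vartheta(y_i)\ge\lambda(y_i)$ with $i\in I$. Let $v_I=\Pr_x[\ell_{\theta_I}(x)<\lambda(x)]$, and let $N_I$ count the constraints outside $I$ that $\theta_I$ violates.

Given the points in $I$, the variable $N_I$ is binomial with at least $n/2$ trials, so $\mathbf E\,e^{-N_I}\le e^{-nv_I/4}$. As in Lemma 10, this gives $\mathbf E\max_I(nv_I/4-N_I)\le d\log(n+1)$.

By Lemma 8, $\theta_1=\theta_I$ for some $I$, and this $I$ has $N_I\le n-|J|$. Hence $\mathbf E\Pr_x[\ell_{\theta_1}(x)<\lambda(x)]=O((d\log n)/n)$. The first bound in (5) completes the proof. ∎

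#### 4.1.2 The Refinement Step

**Lemma 16.** *Let $\Gamma\ge b$, $\eta=\eta(\theta,\Gamma)$ and $\theta^+=\mathrm{Refine}(\theta,\Gamma)$. With probability at least $1-3/n$,*
$$
\eta(\theta^+,\Gamma/2)\le\Big(1+\frac4\Gamma\Big)\eta+O\Big(\frac{d\log(n\Gamma)}n\Big)
\qquad\text{and}\qquad
H^2(P_{\theta^+},P_{\theta^\star})\le2\eta+O\Big(\frac{d\,\Gamma}n\Big).
$$

*Proof.* Let $u=\ell_\theta+\Gamma$ and $Y_\vartheta=\min\{\ell_\vartheta,u\}-\min\{\ell^\star,u\}$, with $Y_\vartheta=0$ where $u=-\infty$.

By (4), $\theta^\star$ is feasible in Step 2 with probability at least $1-1/n$. Assume that it is. Optimization and rounding each lose at most $1$, so $\sum_iY_{\theta^+}(x_i)\ge-2$. Each term of this sum is at most $\Gamma+b\le2\Gamma$.

By Lemma 8, $\theta^+$ is the output of one of $M=(n\Gamma)^{O(d)}$ rules of size $d$. The points that this rule does not read contribute at least $-2-2d\Gamma$ to the sum.

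Fix $s>0$. By Markov's inequality and a union bound, with probability at least $1-1/n$, every rule with output $\vartheta$ and $n'\ge n/2$ unread points satisfies
$$
\exp\Big(s\sum_{\text{unread }i}Y_\vartheta(x_i)\Big)\le nM\,\big(\mathbf E_xe^{sY_\vartheta}\big)^{n'}\le nM\exp\big(-n'(1-\mathbf E_xe^{sY_\vartheta})\big).
$$
For $\theta^+$ this yields
$$
1-\mathbf E_xe^{sY_{\theta^+}}\le O\Big(\frac{sd\,\Gamma+d\log(n\Gamma)}n\Big).\tag{6}
$$

Call $x$ *good* if $\ell^\star(x)\le u(x)$. This event has probability $1-\eta$. Let $\rho=p_{\theta^+}/p_{\theta^\star}$, so that $\mathbf E\rho\le1$. We have $e^{Y_{\theta^+}}\le\rho$ at good points, and $Y_{\theta^+}\le0$ at all other points.

Take first $s=1/2$. Then
$$
\mathbf E\,e^{sY_{\theta^+}}\le\eta+\mathbf E\sqrt\rho=\eta+1-\tfrac12H^2(P_{\theta^+},P_{\theta^\star}).
$$
Since $\log(n\Gamma)=O(\Gamma)$, inequality (6) gives the second assertion.

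Take next $s=1/\Gamma\le1/10$. Concavity of $\rho^s$ and the inequality $e^{-1/2}\le\frac9{10}-\frac14$ give
$$
\rho^s\le1+s(\rho-1)-\tfrac14\mathbf 1\{\rho<e^{-\Gamma/2}\}.
$$
Let $\omega$ be the probability that $x$ is good and $\rho(x)<e^{-\Gamma/2}$. Integrating over the good points, we get $\mathbf E\,e^{sY_{\theta^+}}\le1+s\eta-\omega/4$. By (6), $\omega\le4\eta/\Gamma+O(d\log(n\Gamma)/n)$. The first assertion follows from $\eta(\theta^+,\Gamma/2)\le\eta+\omega$. ∎

#### 4.1.3 The Proof of Theorem 6

The algorithm makes $T=O(\log(nm))$ calls to Refine. By Lemma 15, $\eta(\theta_1,\Gamma_1)=O((d\log n)/n)$ with probability at least $0.995$. The conclusions of Lemma 16 hold in all calls except with probability $3T/n\le0.005$.

The values of $\Gamma$ form a geometric sequence bounded below by $b$, so the product of the factors $1+4/\Gamma$ is at most $e^{8/b}\le e$. Hence $\eta=O(d\log^2(nm)/n)$ throughout. The last call has $\Gamma<2b$, and therefore returns $\widehat\theta$ with
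$$
H^2(P_{\widehat\theta},P_{\theta^\star})=O\big(d\log^2(nm)/n\big)\le\epsilon^2 .
$$
In total the algorithm uses at most $(T+2)n$ samples and $n+O(T)$ convex programs. ∎

### 4.2 Impossibility under Unknown Covariance

We show that convex coarsenings of Gaussians in $\mathbb R^4$ can imitate any finite statistical model. Each Gaussian is concentrated near one line of a ruled surface. The surface is curved enough that many convex sets can each collect a segment from many lines without meeting one another.

**Lemma 17 (Universality).** *Let $Q_1,\dots,Q_L$ be distributions on $[B]=\{1,\dots,B\}$, and let $\delta>0$. There are nondegenerate Gaussians $G_1,\dots,G_L$ on $\mathbb R^4$, a distribution $R$ on $\mathbb Z$, and a finite convex partition in which some cells carry distinct names $(b,a)\in[B]\times\mathbb Z$, such that the cell of a sample from $G_j$ has law within total variation distance $\delta$ of $Q_j\otimes R$.*

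*Proof.* Let $\zeta=\delta/(16B)$ and $c_{jb}=\sum_{b'<b}Q_j(b')$. Choose slopes $\beta_1,\dots,\beta_B$ that differ pairwise by more than $2$ and such that $1,\beta_1,\dots,\beta_B$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, the integer multiples of $(\beta_1,\dots,\beta_B)$ are dense modulo $1$. So there are distinct integers $t_1,\dots,t_L$ such that $\beta_bt_j$ is within $\zeta$ of $c_{jb}+2\zeta$ modulo $1$, for all $j$ and $b$.

Whenever $w_{jb}:=Q_j(b)-4\zeta$ is positive, define the intervals
$$
I_{jba}=a+\beta_bt_j+[0,w_{jb}],\qquad a\in\mathbb Z .
$$
Modulo $1$, the interval $I_{jba}$ lies in $[c_{jb}+\zeta,\ c_{jb}+Q_j(b)-\zeta]$. For fixed $j$ these intervals are therefore pairwise disjoint. Now put
$$
\Phi(t,y)=(t,\ t^2,\ y,\ ty),\qquad C_{ba}=\mathrm{conv}\bigcup_{j:\,w_{jb}>0}\Phi(t_j,I_{jba}).
$$
Since $\Phi$ is affine in $y$, each $C_{ba}$ is a compact polytope.

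**Claim 2.** *The polytopes $C_{ba}$ are pairwise disjoint.*

*Proof.* A point of $C_{ba}$ has the form $\mathbf E\,\Phi(t,y)$, where $t$ is a random integer, $y=a+\beta_bt+u$, and $u\in[0,1)$. The point determines $\mathbf E\,t$, $v=\mathrm{Var}(t)$, $\mathbf E\,y$ and $\mathrm{Cov}(t,y)$. Suppose that it also lies in $C_{b'a'}$, with representation $(t',y',u')$.

If $b=b'$, then comparing the means of $y$ and $y'$ gives $|a-a'|=|\mathbf E\,u-\mathbf E\,u'|<1$. Hence $a=a'$.

Suppose that $b\ne b'$, and let $(\bar t,\bar u)$ be an independent copy of $(t,u)$. Because $t-\bar t$ is an integer,
$$
|\mathrm{Cov}(t,u)|=\tfrac12\big|\mathbf E(t-\bar t)(u-\bar u)\big|\le\tfrac12\mathbf E|t-\bar t|\le\tfrac12\mathbf E(t-\bar t)^2=v .
$$
The same holds for $(t',u')$. Since $\mathrm{Cov}(t,y)=\beta_bv+\mathrm{Cov}(t,u)$, we get $|\beta_b-\beta_{b'}|\,v\le2v$, and so $v=0$. Both $t$ and $t'$ then equal a single $t_j$. Thus $\mathbf E\,y\in I_{jba}\cap I_{jb'a'}$, a contradiction. ∎

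Let $y\sim\mathcal N(0,\sigma^2)$ have density $\phi_\sigma$, and let $R$ be the law of $\lfloor y\rfloor$. When $w_{jb}>0$,
$$
\sum_a\big|\Pr[y\in I_{jba}]-w_{jb}R(a)\big|\le(|\beta_bt_j|+2)\,\|\phi'_\sigma\|_1 .
$$
The right side tends to zero as $\sigma\to\infty$. Choose $\sigma$ so that it is at most $\zeta$ for all $j,b$, and then choose $a_0$ so that $R(|a|>a_0)\le\zeta$.

Keep the nonempty polytopes with $|a|\le a_0$. Enlarge each by a cube $[-\rho,\rho]^4$, with $\rho$ small enough that they remain disjoint. These are the named cells. The arrangement of all their facet hyperplanes splits the rest of $\mathbb R^4$ into finitely many convex sets.

Let $G_j$ be the law of $\Phi(t_j,y)$ plus an independent spherical Gaussian that lies in $[-\rho,\rho]^4$ with probability at least $1-\zeta$. When this happens, $y\in I_{jba}$ and $|a|\le a_0$, the observed cell is $(b,a)$. The total variation error is at most $4B\zeta+B\zeta+2\zeta\le\delta$. ∎

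*Proof of Theorem 7.* Let $B$ be even. Apply Lemma 17 to the uniform distributions $Q_J$ on all sets $J\subseteq[B]$ of size $B/2$, and choose $J$ uniformly at random.

Suppose first that the samples come from $Q_J\otimes R$. Let $O$ be the set of observed first coordinates, and let $\widehat Q$ be the first marginal of the estimate. Given the samples, each element outside $O$ belongs to $J$ with probability at most $1/2$. Hence $\mathbf E\,\widehat Q(J\setminus O)\le1/2$, whereas $Q_J(J\setminus O)\ge1-2N/B$. The expected error is thus at least $1/2-2N/B$.

Replacing the samples and the target by their coarse Gaussian counterparts changes the expected error by at most $(N+1)\delta$. Taking $B$ large and $\delta$ small proves the theorem. ∎

## A The Proof of Proposition 4

Let $L=\lceil16(N/d)/\log(N/d)\rceil$ and $\Theta=[1,L]^d$. On the sample space $[d]\times[L]$, define
$$
p_\theta(i,j)=\frac{1+\max\{0,\,1-|\theta_i-j|\}}{d(L+1)} .
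$$
These probabilities sum to one. Each is a continuous unimodal function of a single coordinate of $\theta$, so the family is unimodal.

A Hamming ball of radius $d/2$ in $[L]^d$ has at most $2^dL^{d/2}$ points. A greedy choice therefore gives a set $\mathcal C\subseteq[L]^d$ of at least $(L/4)^{d/2}$ points, any two of which differ in at least $d/2$ coordinates. For distinct $\theta,\theta'\in\mathcal C$, direct calculation gives
$$
H^2(p_\theta,p_{\theta'})\ge\frac{(\sqrt2-1)^2}{L+1},\qquad\mathrm{KL}(p_\theta\,\|\,p_{\theta'})\le\frac{\log2}{L+1}.
$$
When $N/d$ exceeds a large constant,
$$
\log|\mathcal C|\ge\frac d4\log\frac Nd\qquad\text{and}\qquad\frac{N\log2}{L+1}+\log2\le\frac d8\log\frac Nd .
$$
By Fano's inequality, every procedure misidentifies a uniformly chosen $\theta\in\mathcal C$ with probability at least $1/2$. Rounding an estimate to the nearest member of $\mathcal C$ in Hellinger distance then shows that its expected squared error is $\Omega(1/L)=\Omega((d/N)\log(N/d))$. ∎
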